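# On the Cost of Preconditioning for Shifted Linear Systems and Operator Monotone Matrix Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be symmetric with spectrum in $[1,\kappa]$, and let $P$ be a completely known preconditioner with $P\preceq A\preceq\chi P$, where $2\le\chi\le\kappa$. We study the number of products with $A$ required by adaptive randomized algorithms, in exact arithmetic and in the worst case over all dimensions. For any fixed nonnegative shifts and error $\varepsilon\to0$, the best combination of separate preconditioned solves and one unpreconditioned Lanczos run solves the systems $(A+tI)x=\beta$ optimally within a factor of 12. If then $\kappa\to\infty$, the cost of $m$ shifts tends to exactly $m$ times the cost of one. For every normalized operator monotone $f$ and $\varepsilon\le\kappa^{-3}$, such a combination is optimal for $f(A)\beta$ and $\beta^Tf(A)\beta$, up to an absolute factor and a fixed power of $\varepsilon$. For the logarithm and the inverse square root, with $\varepsilon$ below a fixed negative power of $\kappa$, the cost has order $\sqrt\chi\,L^2\log(1+\sqrt{\kappa/\chi}/L)$, where $L=\log(1/\varepsilon)$.

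**Keywords:** matrix logarithm; Lanczos method; preconditioning; shifted linear systems; matrix–vector complexity

**MSC:** 65F60; 65F08; 68Q17

## 1. Introduction

The quantities $\log(A)\beta$, $\beta^T\log(A)\beta$, $A^{-1/2}\beta$ and $\beta^TA^{-1}\beta$ arise in determinant estimation, Gaussian sampling and lattice field theory. For symmetric positive definite $A$ with condition number $\kappa$, Gu, Srivastava and Liu [1] bounded the errors of their Lanczos approximations by

$$\mathcal O(k^{-1}\rho^k),\quad \mathcal O(k^{-1}\rho^{2k}),\quad \mathcal O(\rho^k),\quad \mathcal O(\rho^{2k}),\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For such functions the Lanczos approximation is nearly optimal within its Krylov subspace [2,3]. When only products with $A$ are available, polynomial approximation also gives lower bounds against randomized algorithms [4,5].

For large $\kappa$, the fourth quantity would be computed with a preconditioner. It is natural to ask what a preconditioner can do for the other three. They are integrals of the solutions of $(A+tI)x=\beta$. One Krylov subspace serves every shift $t$, but a general preconditioner destroys this property, as Jegerlehner pointed out [6].

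One can instead apply a quadrature rule [7] and precondition each system separately, or do so only for the small shifts, as in lattice computations [8]. Other approaches retain a common subspace by using polynomials in $A$ or solves with shifts of $A$ itself [9–11]. Soodhalter, Szyld and Xue [12] found a related obstruction for recycled GMRES. We know of no earlier result that decides whether some algorithm can obtain the benefits of a general preconditioner and of a common subspace together.

We show that, in the worst case and at high accuracy, little can be gained beyond dividing the shifts between the two methods. Let $P\preceq A\preceq\chi P$ with $2\le\chi\le\kappa$, and let every operation with $P$ be free.

- Theorem 1 determines, within a factor of 12, the cost per digit as $\varepsilon\to0$ of every finite family of nonnegative shifts. The constant is exact as $\kappa\to\infty$.
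- Theorem 2 treats every operator monotone function on $(0,\infty)$, for $\varepsilon\le\kappa^{-3}$. Up to an absolute factor and a fixed power of $\varepsilon$, the cost is the value of a scalar approximation problem. In that problem, each polynomial degree costs one product and each pole costs one preconditioned solve.
- Theorem 3 evaluates the cost for $\log x$ and for $x^p$ with $0<|p|<1$. For $\varepsilon\le\kappa^{-C_p}$, it has order

$$\sqrt\chi\,L^2\log\Big(1+\frac{\sqrt{\kappa/\chi}}{L}\Big),\qquad L=\log\frac1\varepsilon .$$

Each shifted system alone is cheap, so the proof must show that work cannot be shared. The main step is a matrix for which $r$ shifts with one right-hand side encode a single hidden system with $r$ independent right-hand sides. It uses a homogeneity familiar from two-phase composites [13], whose fields depend only on the ratio of two conductivities. Conditioning on the unobserved part of a Haar or Gaussian matrix is a standard technique [5,14]. A determinant was used to measure progress on several eigenvectors in [14].

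Section 2 describes the model and the methods. Section 3 contains the results and their proofs. Section 4 gives two examples, and Section 5 concludes.

## 2. Preconditioned Approximation of $f(A)\beta$ and $\beta^Tf(A)\beta$

Throughout, $2\le\chi\le\kappa$, $K=\kappa/\chi$ and $L=\log(1/\varepsilon)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $\Pi_V$ for the orthogonal projector onto $V$, and $\Pi_V^\perp=I-\Pi_V$. For $y>1$ and $t\ge 0$, put

$$\rho(y)=\frac{\sqrt y-1}{\sqrt y+1},\qquad h(y)=\frac1{\log(1/\rho(y))},\qquad \kappa_t=\frac{\kappa+t}{1+t}.$$

Since $1/h(y)=2\operatorname{artanh}(y^{-1/2})=2\operatorname{arsinh}((y-1)^{-1/2})$, the function $h$ is increasing, and

$$\tfrac12\sqrt{y-1}\le h(y)\le\tfrac12\sqrt y,\qquad h(1+a(y-1))\le\sqrt a\,h(y)\quad(a\ge1).\tag{1}$$

An *instance* consists of real symmetric matrices $A,P$ and a vector $\beta$, of any dimension, with

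$$I\preceq A\preceq\kappa I,\qquad P\preceq A\preceq\chi P,\qquad\|\beta\|=1 .$$

An algorithm knows $P,\beta,\kappa,\chi$ and learns about $A$ through products $v\mapsto Av$. Its queries and output may be any measurable functions of these data, earlier answers and a random seed. It must succeed with probability at least $2/3$ on every instance.

Let $N_f^{\rm vec}(\varepsilon)$ and $N_f^{\rm bil}(\varepsilon)$ be the least numbers of products that suffice to compute $f(A)\beta$ and $\beta^Tf(A)\beta$ with absolute error at most $\varepsilon$. Clearly $N_f^{\rm bil}\le N_f^{\rm vec}$. For a finite set $\mathcal T\subset[0,\infty)$, let $N_{\mathcal T}(\varepsilon)$ be the corresponding number for computing all the vectors $(A+tI)^{-1}\beta$, $t\in\mathcal T$.

The classical conjugate gradient bound [15] gives two ways to compute these vectors.

1. Using the preconditioner $P+tI$, $k$ products give error at most $2\rho(\chi)^k$ for one shift.
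2. One unpreconditioned Lanczos run of length $k$ gives error at most $2\rho(\kappa_t)^k$ for every shift.

By Löwner's theorem ([16], Chapter V), the operator monotone functions on $(0,\infty)$ with $f'(1)=1$ are exactly the functions

$$f(x)=f(1)+(x-1)\int_{[0,\infty]}\frac{1+t}{x+t}\,d\nu(t),\tag{2}$$

where $\nu$ is a probability measure. The function $1-1/x$ corresponds to a unit mass at $0$. For $|p|<1$, the function $f_p(x)=(x^p-1)/p$, with $f_0=\log$, corresponds to

$$d\nu(t)=\frac{\sin\pi p}{\pi p}\,\frac{t^p\,dt}{(1+t)^2}.\tag{3}$$

Consider approximations of the form

$$\max_{1\le x\le\kappa}\Big|f(x)-q(x)-\sum_{i=1}^r\frac{c_i}{x+t_i}\Big|\le\varepsilon,\qquad \deg q\le d,\quad t_i\ge0,\quad\sum_i|c_i|\le\varepsilon^{-1},\tag{4}$$

where $q$ is a polynomial and $r=0$ is allowed. The associated *hybrid method* evaluates $q(A)\beta$ directly and performs $r$ separate preconditioned solves. We measure its cost by

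$$\Phi_f(\varepsilon)=\min\{\,d+r\,h(\chi)L:\ \text{(4) can be satisfied}\,\}.$$

Finally, we use Cauchy's determinant

$$D(\mathbf t,\boldsymbol\xi):=\Big|\det\Big[\frac1{1+t_i\xi_j}\Big]_{i,j=1}^r\Big|=\frac{\prod_{i<j}|t_i-t_j|\,|\xi_i-\xi_j|}{\prod_{i,j}(1+t_i\xi_j)}\tag{5}$$

and the maximal Gram determinant

$$\Gamma_r(\tau):=\max_{\boldsymbol\xi\in[0,1]^r}\det\Big[\int_{[0,\tau]}\frac{d\nu(t)}{(1+t\xi_i)(1+t\xi_j)}\Big]=\max_{\boldsymbol\xi\in[0,1]^r}\frac1{r!}\int_{[0,\tau]^r}D(\mathbf t,\boldsymbol\xi)^2\,d\nu^{\otimes r}(\mathbf t).\tag{6}$$

The second equality is Andréief's identity, the integral form of the Cauchy–Binet formula. Note that $\Gamma_1(\tau)=\nu([0,\tau])$.

## 3. Main Achievements

The theorems rest on five lemmas. The first three construct the hard instances.

**Lemma 1.** *Let $K>1$, let $t_1,\dots,t_r\ge0$ be distinct, and put $s_i=\sqrt{(1+t_i)/(K+t_i)}$. There are at most $r+1$ nodes $\zeta_l\in[1/K,1]$ and real weights $\omega_l$ such that*

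$$\sum_l\frac{\omega_l}{1+t_i\zeta_l}=1\quad(1\le i\le r),\qquad\sum_l|\omega_l|\le\Lambda,\tag{7}$$

*with $\Lambda=\prod_i(1+s_i)/(1-s_i)$. If $\sum_is_i\le1/2$, this product is at most $3$. For $r=1$ and any $K\ge1$, one may instead take $\Lambda=1+t_1/K$.*

**Proof.** Let $\mathcal R$ be the real span of the functions $x/(x+t_i)$, with the maximum norm on $[1,K]$. Let $g$ be the Green function of the complement of $[1,K]$ in the Riemann sphere. If $R\in\mathcal R$ has norm at most one, the maximum principle gives $\log|R(x)|\le\sum_ig(x,-t_i)$. By the symmetry of $g$ and the Joukowski map,

$$g(\infty,-t_i)=\log\frac{1+s_i}{1-s_i}.$$

Thus the functional $R\mapsto R(\infty)$ has norm at most $\Lambda$.

The dual unit ball of $\mathcal R$ is the convex hull of the signed point evaluations. By Carathéodory's theorem, $R(\infty)=\sum_l\omega_lR(1/\zeta_l)$ on $\mathcal R$, with at most $r+1$ terms and $\sum|\omega_l|\le\Lambda$. This is (7).

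The bound $3$ follows from $\sum_i\operatorname{artanh}s_i\le\operatorname{artanh}\sum_is_i$. For $r=1$, take $\zeta_1=1/K$ and $\omega_1=1+t_1/K$. $\square$

**Lemma 2.** *Let $0<z<1$ and $n\ge10^6(k+r)^4(1-z)^{-4}$. Let $E$ be a Haar distributed orthogonal matrix of order $n$, and put $X=(I-zE)^{-1}[e_1,\dots,e_r]$. Suppose a deterministic adaptive procedure makes at most $k$ products with $E$ and at most $k$ with $E^T$. Let $U$ be the span of the vectors submitted to $E$ and the vectors returned by $E^T$. Then, with probability at least $0.9$,*

$$\det(X^T\Pi_U^\perp X)\ge8^{-r}z^{2k}.$$

**Proof.** Let $U_j$ be this span after $j$ products. Given the history, $E$ is known on $U_j$ and is a uniformly distributed isometry from $U_j^\perp$ onto $(EU_j)^\perp$. This follows by induction, because a uniform isometry conditioned on the image or preimage of one vector is uniform between the orthogonal complements.

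After discarding redundant queries, we may assume that the next query is a unit vector $v$, with $v\perp U_j$ for a product with $E$ and $v\perp EU_j$ for a product with $E^T$. Put

$$Z=\operatorname{span}\{e_1,\dots,e_r,v\}+U_j+EU_j,\qquad T=E\,\Pi_{U_j}^\perp .$$

The subspace $Z$ is determined by the history, and $\dim Z\le d:=r+4k$.

Fix a unit vector $c\in Z$ determined by the history. The vectors $Tc,\dots,T^lc$ can be revealed by $l$ further products with $E$. Each nonredundant product reveals a unit vector $w_i$ that is uniform in a subspace of dimension at least $n-2k-l$. The $w_i$ are orthonormal, and $T^lc$ is a vector of norm at most one in their span. For $l\le n/4$, conditionally on the history,

$$\mathbb E\|\Pi_ZT^lc\|^2\le\mathbb E\sum_i\|\Pi_Zw_i\|^2\le\frac{4ld}{n}.$$

For $l>n/4$, the bound $\|\Pi_ZT^lc\|^2\le 4ld/n$ is trivial. Summing over an orthonormal basis of $Z$ gives $\mathbb E\|\Pi_ZT^l\Pi_Z\|\le2dl/\sqrt n$. Hence

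$$\mu_j:=2\sum_{l\ge1}z^{l-1}\|\Pi_ZT^l\Pi_Z\|\qquad\text{satisfies}\qquad\mathbb E\mu_j\le\frac{4d}{(1-z)^2\sqrt n}.$$

There are at most $2k$ steps, so $\mathbb E\sum_j\mu_j\le1/20$. With probability at least $0.9$ we therefore have $\sum_j\mu_j\le1/2$, which we now assume.

Let $x\in\operatorname{range}X$ and $y=\Pi_{U_j}^\perp x$. Then $c:=(I-zE)y=(I-zT)y$ belongs to $Z$, and $\|c\|\le2\|y\|$. Since $Ey=\sum_{l\ge1}z^{l-1}T^lc$, we obtain $\|\Pi_ZEy\|\le\mu_j\|y\|$.

If the next product is with $E$, then $U_{j+1}\subseteq Z$, so

$$\operatorname{dist}(x,U_{j+1})^2\ge\|\Pi_Z^\perp y\|^2=z^2\|\Pi_Z^\perp Ey\|^2\ge z^2(1-\mu_j^2)\|y\|^2 .$$

If it is with $E^T$, then

$$\operatorname{dist}(x,U_{j+1})^2=\|y\|^2-(v^TEy)^2\ge(1-\mu_j^2)\|y\|^2 .$$

Thus $M_j=X^T\Pi_{U_j}^\perp X$ satisfies $M_{j+1}\succeq\lambda_jM_j$, with $\lambda_j=z^2(1-\mu_j^2)$ or $\lambda_j=1-\mu_j^2$, respectively.

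Since $M_j-M_{j+1}$ has rank at most one, $M_j^{-1/2}M_{j+1}M_j^{-1/2}$ has at most one eigenvalue different from $1$. It follows that $\det M_{j+1}\ge\lambda_j\det M_j$. The proof is completed by $\det M_0\ge4^{-r}$ and $\prod_j(1-\mu_j^2)\ge1/2$. $\square$

**Lemma 3.** *Let $t_1,\dots,t_r\ge0$ satisfy (7) with at most $r+1$ nodes in $[1/K,1]$, and let $\xi_1,\dots,\xi_r\in[1/K,1]$. Let $\gamma>1$ and $\theta>0$ satisfy*

$$\chi_0:=1+(\gamma-1)\Lambda+\theta\le\chi.$$

*For each $k\ge0$, there are a fixed matrix $P$, a fixed unit vector $\beta$ and a random matrix $A_0$, of order at most $(2r+1)\lceil10^6(k+r)^4\kappa^2\rceil$, with $I\preceq P\preceq KI$ and $P\preceq A_0\preceq\chi_0P$, that have the following property.*

*Put $x_t=(A_0+tI)^{-1}\beta$. If $V$ is the span of the queries of a deterministic algorithm making at most $k$ products with $A_0$, then with probability at least $0.9$,*

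$$\prod_{i=1}^r\operatorname{dist}(x_{t_i},V)^2\ge\rho(\gamma)^{2k}D(\mathbf t,\boldsymbol\xi)^2\Big(\frac{\theta}{8r^2\kappa^5}\Big)^r.\tag{8}$$

**Proof.** By (7), $\Lambda\ge1$, so $\gamma\le\chi$. Put $z=\rho(\gamma)$, and note that $(1-z)^{-1}\le\sqrt\kappa$. Let $E$ be Haar distributed of order $n=\lceil10^6(k+r)^4\kappa^2\rceil$. Define

$$B_\pm=\tfrac14(I\pm E)^T(I\pm E),\qquad G=\tfrac12(\sqrt\gamma+1)(I-zE).$$

Direct multiplication gives

$$B_++B_-=I,\qquad G^TG=\gamma B_-+B_+ .\tag{9}$$

Let $P$ be block diagonal, with the $r$ blocks $\xi_j^{-1}I_n$ followed by the blocks $\zeta_l^{-1}I_n$. Let $F$ be the block column whose first $r$ blocks all equal $\sqrt{\theta/(r\gamma)}\,G$, and whose block for $\zeta_l$ is

$$\tfrac12\sqrt{(\gamma-1)\omega_l}\,(I-E)\quad\text{if }\omega_l\ge0,\qquad\tfrac12\sqrt{(\gamma-1)|\omega_l|/\gamma}\,(I+E)\quad\text{if }\omega_l<0 .$$

Let $b$ have blocks $e_1,\dots,e_r,0,\dots,0$, and set

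$$A_0=P^{1/2}(I+FF^T)P^{1/2},\qquad\beta=P^{1/2}b/\|P^{1/2}b\| .$$

Since $\|F\|^2\le\theta+(\gamma-1)\Lambda$, we have $P\preceq A_0\preceq\chi_0P$.

Put $R_t=(I+tP^{-1})^{-1}$ and $a_t=F^TP^{1/2}x_t$. Multiplying $(A_0+tI)x_t=\beta$ by $F^TR_tP^{-1/2}$ gives

$$(I+F^TR_tF)\,a_t=\frac{\sqrt{\theta/(r\gamma)}}{\|P^{1/2}b\|}\;G^T\sum_{j=1}^r\frac{e_j}{1+t\xi_j}.\tag{10}$$

By (9), the matrix on the left is

$$\phi_-(t)B_-+\phi_+(t)B_++\frac{\theta}{r\gamma}\sum_j\frac{G^TG}{1+t\xi_j},$$

where

$$\phi_-(t)=1+(\gamma-1)\sum_{\omega_l\ge0}\frac{\omega_l}{1+t\zeta_l},\qquad\phi_+(t)=1+\frac{\gamma-1}\gamma\sum_{\omega_l<0}\frac{|\omega_l|}{1+t\zeta_l}.$$

Now (7) says precisely that $\phi_-(t_i)=\gamma\phi_+(t_i)$. At every shift $t_i$, therefore, the matrix in (10) is a positive multiple $c_iG^TG$ of one and the same matrix. Moreover $c_i\le1+\|F\|^2\le\chi$, because $G^TG\succeq I$. With $X$ as in Lemma 2, and using $\|P^{1/2}b\|^2\le rK$, we obtain

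$$a_{t_i}=\alpha_iX\Big(\frac1{1+t_i\xi_j}\Big)_{j=1}^r,\qquad\alpha_i^2\ge\frac{\theta}{r^2\gamma^2K\chi^2}\ge\frac{\theta}{r^2\kappa^4}.\tag{11}$$

Every block of $F$ is a known combination of $I$ and $E$. A product $A_0v$ can thus be simulated by one product with $E^T$, which gives $a=F^TP^{1/2}v$, followed by the product $Ea$. The resulting space $U$ of Lemma 2 contains $F^TP^{1/2}V$. Since $\|F^TP^{1/2}\|^2\le\kappa$, Hadamard's inequality and (11) yield

$$\kappa^r\prod_i\operatorname{dist}(x_{t_i},V)^2\ge\prod_i\operatorname{dist}(a_{t_i},U)^2\ge\det(X^T\Pi_U^\perp X)\,D(\mathbf t,\boldsymbol\xi)^2\prod_i\alpha_i^2 .$$

Lemma 2 now gives (8). $\square$

The next lemma passes from shifted systems to the single number $\beta^Tf(A)\beta$. It requires no regularity of $\nu$.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $f$ have the form (2), let $0<\eta\le\kappa^{-3}$ and $1\le1+\tau\le1/\eta$, and suppose that $\Gamma_r(\tau)\ge\eta^r$.*

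*(a) If $4r^2(1+\tau)\le K$, then $N_f^{\rm bil}(\eta^{C_0})\ge6^{-1/2}\,r\,h(\chi)\log(1/\eta)$.*

*(b) If $r=1$, then $N_f^{\rm bil}(\eta^{C_0})\ge2^{-1/2}\,h\big(\frac{\kappa+\tau}{K+\tau}\big)\log(1/\eta)$.*

**Proof.** Put $\sigma=\eta^{12}$, and note that $\eta\le1/8$ and $r^2\le\kappa$.

*Step 1: the shifts.* Partition $[0,\tau]$ into at most $1/(\eta\sigma)$ intervals of length at most $\sigma$. Let $w(t)$ be the $\nu$-measure of the interval containing $t$. Then $\int_{[0,\tau]}d\nu/w\le1/(\eta\sigma)$. Let $\boldsymbol\xi^0$ attain the maximum in (6). Averaging with respect to $(d\nu/w)^{\otimes r}$ gives points $t_i\in[0,\tau]$, necessarily distinct, with

$$D(\mathbf t,\boldsymbol\xi^0)^2\prod_iw(t_i)\ge(\eta^2\sigma)^r .$$

Set $\xi_j=1/K+(1-1/K)\xi_j^0\in[1/K,1]$. Since $1+t\xi_j\le(1+t\xi_j^0)(1+t/K)$, formula (5) gives

$$\frac{D(\mathbf t,\boldsymbol\xi)}{D(\mathbf t,\boldsymbol\xi^0)}\ge(1-1/K)^{r(r-1)/2}(1+\tau/K)^{-r^2},$$

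where the first factor is absent if $r=1$. The right side is at least $1/2$ in case (a) and at least $\eta$ in case (b). Hence

$$D(\mathbf t,\boldsymbol\xi)^2\prod_iw(t_i)\ge(\eta^4\sigma)^r.\tag{12}$$

*Step 2: the instance.* By Lemma 1, (7) holds with $\Lambda=3$ in case (a) and with $\Lambda=1+\tau/K$ in case (b). Put

$$\gamma=1+\frac{\chi-1}{2\Lambda},\qquad\theta=\frac14,\qquad k=\lfloor r\,h(\gamma)\log(1/\eta)\rfloor .$$

By (1), it suffices to show that $k$ products are not enough.

Take $P,\beta,A_0$ from Lemma 3. Then $\chi_0\le\chi-1/4$. Since $k\le\kappa\log(1/\eta)$, their dimension $n'$ is bounded by an absolute power of $1/\eta$.

Let $W$ be an independent symmetric Gaussian matrix whose entries on and above the diagonal are independent and centered. Let the variance be $\varsigma^2$ off the diagonal and $2\varsigma^2$ on it, where $\varsigma=1/(5n')$. Define

$$A=A_0+\sigma(I+W).$$

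Since $\mathbb E\|W\|_F^2\le0.08$, we have $\|W\|\le1$ with probability at least $0.92$. In that case $(A,P,\beta)$ is an instance.

Suppose that an algorithm achieves error $\eta^{C_0}$ with $k$ products. We stop it after $k$ products on all other inputs as well. We can fix its seed so that

$$\Pr\big(\|W\|\le1\text{ and the algorithm succeeds}\big)>0.6.\tag{13}$$

Let $V$ be the span of its queries, and put

$$\delta^2=\int_{[0,\tau]}\operatorname{dist}(x_t,V)^2\,d\nu(t),\qquad x_t=(A_0+tI)^{-1}\beta .$$

Since $\|x_t-x_{t'}\|\le|t-t'|$, we have $\sqrt{w(t_i)}\operatorname{dist}(x_{t_i},V)\le\delta+\sigma$.

For fixed $W$, a product with $A$ amounts to a product with $A_0$, so (8) applies. Here $\rho(\gamma)^{2k}\ge\eta^{2r}$ and $\theta/(8r^2\kappa^5)\ge\eta^4$. Together with (12), this gives $(\delta+\sigma)^2\ge\eta^{10}\sigma\ge64\sigma^2$ with probability at least $0.9$. Therefore

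$$\Pr(\delta<3\sigma)\le0.1.\tag{14}$$

*Step 3: the remaining uncertainty.* Condition on $A_0$ and on all answers. This fixes $V$, $\delta$, the restriction of $W$ to $V$, and the output. By orthogonal invariance and independence of the entries, applied one query at a time, the compression of $W$ to $V^\perp$ is still a Gaussian matrix of the same kind. Thus

$$W=W'+s\Pi_V^\perp,\qquad s=\frac{\operatorname{tr}(\Pi_V^\perp W)}{\dim V^\perp},$$

where $s$ is independent of $W'$ and normal with variance $2\varsigma^2/\dim V^\perp$. Its density is at most $2(n')^{3/2}$.

Condition also on $W'$, and suppose that $\delta\ge3\sigma$. The values of $s$ with $\|W\|\le1$ form an interval. On this interval, $\|(A+tI)^{-1}\beta-x_t\|\le2\sigma$, and (2) gives

$$\frac{d}{ds}\,\beta^Tf(A)\beta\ge\sigma\int_{[0,\tau]}(1+t)^2\|\Pi_V^\perp(A+tI)^{-1}\beta\|^2\,d\nu(t)\ge\sigma(\delta-2\sigma)^2\ge\sigma^3 .$$

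The fixed output is therefore correct only on a subinterval of length at most $2\eta^{C_0}\sigma^{-3}$. By (14), the probability in (13) is at most $0.1+4(n')^{3/2}\eta^{C_0-36}$. For a sufficiently large absolute $C_0$, this is a contradiction. $\square$

For a Borel set $S\subseteq[0,\infty]$, write $f_S(x)=(x-1)\int_S\frac{1+t}{x+t}\,d\nu(t)$.

**Lemma 5.** *Let $0<\varepsilon\le\kappa^{-3}$ and $0\le\tau<\infty$.*

*(a) If $S\subseteq[\tau,\infty]$, then $f_S$ is within $\varepsilon/2$ on $[1,\kappa]$ of a polynomial of degree at most $1+2h(\kappa_\tau)L$.*

*(b) If $1+\tau\le\kappa/2$ and $\Gamma_r(\tau)<\varepsilon^{3r}$, then $f_{[0,\tau]}$ is within $\varepsilon/2$ on $[1,\kappa]$ of a function $c_0+\sum_{i\ge1}c_i/(x+t_i)$ with fewer than $r$ poles, $t_i\in[0,\tau]$ and $\sum_{i\ge1}|c_i|\le1/\varepsilon$.*

**Proof.** (a) For finite $t\ge\tau$, the shifted Chebyshev polynomial gives a polynomial $q_t$ of degree less than $d$ with $|1-(x+t)q_t(x)|\le2\rho(\kappa_\tau)^d$ on $[1,\kappa]$. Replacing $1/(x+t)$ by $q_t(x)$ changes $f_S$ by at most $2\kappa\rho(\kappa_\tau)^d$. A mass at $\infty$ contributes a linear term. Take $d=\lceil h(\kappa_\tau)\log(4\kappa/\varepsilon)\rceil$, and use $4\kappa\le1/\varepsilon$.

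(b) Work in $L^2(\nu|_{[0,\tau]})$. Successively select functions $1/(1+t\xi)$, $\xi\in[0,1]$, each at squared distance at least $\varepsilon^3$ from the span of its predecessors. Their Gram determinant is the product of these squared distances, so fewer than $r$ can be selected. Let $\mathcal S$ be the final span. Then $u_x(t)=1/(x+t)$ satisfies $\operatorname{dist}(u_x,\mathcal S)\le\varepsilon^{3/2}/x$ for $x\ge1$.

Let $J$ be the compression to $\mathcal S$ of multiplication by $t$. The Galerkin approximation $\tilde u_x=(x+J)^{-1}\Pi_{\mathcal S}1$ is optimal in the norm with weight $x+t$. Hence $\|u_x-\tilde u_x\|\le\sqrt{1+\tau}\,\varepsilon^{3/2}/x$, and

$$\big|f_{[0,\tau]}(x)-(x-1)\langle1+t,\tilde u_x\rangle\big|\le(1+\tau)^{3/2}\varepsilon^{3/2}\le\varepsilon/2 .$$

Diagonalizing $J$ gives $\langle1+t,\tilde u_x\rangle=\sum_ia_i/(x+t_i)$ with $t_i\in[0,\tau]$. By the Cauchy–Schwarz inequality, $\sum|a_i|\le1+\tau$. After multiplication by $x-1$, the residues are $c_i=-(1+t_i)a_i$, so $\sum|c_i|\le\kappa^2\le1/\varepsilon$. $\square$

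We can now prove the three theorems.

**Theorem 1.** *Let $2\le\chi\le\kappa$ and $\mathcal T=\{t_1<\dots<t_m\}\subset[0,\infty)$. Put*

$$H=\min_{0\le j\le m}\big\{j\,h(\chi)+h(\kappa_{t_{j+1}})\big\},$$

*where the second term is omitted for $j=m$. Then*

$$\frac H{12}\le\liminf_{\varepsilon\to0}\frac{N_{\mathcal T}(\varepsilon)}L\le\limsup_{\varepsilon\to0}\frac{N_{\mathcal T}(\varepsilon)}L\le H.\tag{15}$$

*If $\kappa>\chi$, then also*

$$\liminf_{\varepsilon\to0}\frac{N_{\mathcal T}(\varepsilon)}L\ge m\,h(\chi)\prod_{i=1}^m\rho\Big(\frac{K+t_i}{1+t_i}\Big)^{1/2}.\tag{16}$$

*In particular, both limits in (15) tend to $m\,h(\chi)$ as $\kappa\to\infty$ with $\chi$ and $\mathcal T$ fixed.*

**Proof.** For the upper bound, precondition the first $j$ systems separately and treat the others by one Lanczos run.

For the lower bounds, suppose that $t_1,\dots,t_r$ satisfy (7) as in Lemma 1. Choose distinct $\xi_j\in[1/K,1]$, a number $1<\gamma<1+(\chi-1)/\Lambda$, and a sufficiently small $\theta>0$. Given an algorithm using $k$ products, append its first $r$ outputs as further queries and apply Lemma 3 with $k+r$ in place of $k$. Success and (8) occur together with positive probability, so

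$$\varepsilon^{2r}\ge\rho(\gamma)^{2(k+r)}D(\mathbf t,\boldsymbol\xi)^2\Big(\frac\theta{8r^2\kappa^5}\Big)^r .$$

Letting $\varepsilon\to0$ and then increasing $\gamma$ gives

$$\liminf_{\varepsilon\to0}\frac{N_{\mathcal T}(\varepsilon)}L\ge r\,h\Big(1+\frac{\chi-1}\Lambda\Big)\ge\frac{r\,h(\chi)}{\sqrt\Lambda}.\tag{17}$$

With $r=m$, this is (16).

To prove (15), let $s_i=\sqrt{(1+t_i)/(K+t_i)}$, which is nondecreasing in $i$. Since $\chi\ge2$,

$$\kappa_{t_i}-1\le\frac{2(\chi-1)K}{1+t_i}\le\frac{2(\chi-1)}{s_i^2}.\tag{18}$$

If $s_1>1/2$, use $r=1$ and $\Lambda=1+t_1/K$. The first inequality in (18) gives $\kappa_{t_1}-1\le8(\chi-1)/\Lambda$. By (1) and (17), the lower limit is at least $h(\kappa_{t_1})/\sqrt8\ge H/\sqrt8$.

Otherwise, let $r\ge1$ be the largest index with $rs_r\le1/2$. Then (17) holds with $\Lambda=3$. If $r=m$, we have $H\le r\,h(\chi)$. If $r<m$, then (18) and (1) give $h(\kappa_{t_{r+1}})\le\sqrt8(r+1)h(\chi)$. In both cases $H\le(1+2\sqrt8)\,r\,h(\chi)$. Since $\sqrt3(1+2\sqrt8)<12$, (15) follows. $\square$

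**Theorem 2.** *There is an absolute constant $C$ such that, for every operator monotone $f$ on $(0,\infty)$ with $f'(1)=1$, all $2\le\chi\le\kappa$ and all $0<\varepsilon\le\kappa^{-3}$,*

$$\tfrac14N_f^{\rm vec}(2\varepsilon)\le\Phi_f(\varepsilon)\le C\big(1+N_f^{\rm bil}(\varepsilon^C)\big).$$

**Proof.** Given (4), solve each shifted system with error $\varepsilon^2$. This takes $\lceil h(\chi)\log(2\varepsilon^{-2})\rceil\le4h(\chi)L$ products per system and proves the first inequality.

For the second, put $\eta=\varepsilon^3$ and $\tau_r=K/(4r^2)-1$. Call $r\ge1$ *admissible* if $\tau_r\ge0$ and $\Gamma_r(\tau_r)\ge\eta^r$. Let $r$ be the least positive integer that is not admissible.

Suppose first that $r\ge2$. If $\tau_r<0$, then $\kappa<4r^2\chi$, and we apply Lemma 5(a) to the whole measure with $\tau=0$. If $\tau_r\ge0$, then $\kappa_{\tau_r}\le1+4r^2\chi$, and we apply Lemma 5(a) on $(\tau_r,\infty]$ and Lemma 5(b) on $[0,\tau_r]$. In either case, (1) gives

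$$\Phi_f(\varepsilon)\lesssim r\sqrt\chi\,L .$$

Since $r-1$ is admissible, Lemma 4(a) gives $N_f^{\rm bil}(\eta^{C_0})\gtrsim r\sqrt\chi\,L$, as required.

Suppose now that $r=1$. Let

$$\tau=\inf\{t\in[0,\infty):\nu([0,t])\ge\eta\},\qquad\inf\emptyset=\infty .$$

Then $4(1+\tau)>K$. Also $|f_{[0,\tau)}|\le\kappa\eta\le\varepsilon/2$ on $[1,\kappa]$. If $\tau=\infty$, it follows that $\Phi_f(\varepsilon)\le1$. Otherwise, Lemma 5(a) gives

$$\Phi_f(\varepsilon)\le1+2h(\kappa_\tau)L .$$

If $1+\tau>1/\eta$, then $\kappa_\tau-1\le\varepsilon^2$, so $h(\kappa_\tau)\le1/(2L)$ and $\Phi_f(\varepsilon)\le2$. If $1+\tau\le1/\eta$, then Lemma 4(b) applies. Since

$$\frac{\kappa+\tau}{K+\tau}-1\ge\frac{\kappa/2}{5(1+\tau)}\ge\frac{\kappa_\tau-1}{10},$$

it gives $N_f^{\rm bil}(\eta^{C_0})\gtrsim h(\kappa_\tau)L$ by (1). $\square$

**Theorem 3.** *Let $|p|<1$, $f_p(x)=(x^p-1)/p$ and $f_0=\log$. There is a constant $C_p$ such that, for $2\le\chi\le\kappa$ and $0<\varepsilon\le\kappa^{-C_p}$,*

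$$N_{f_p}^{\rm bil}(\varepsilon)\asymp N_{f_p}^{\rm vec}(\varepsilon)\asymp\sqrt\chi\,L^2\log\Big(1+\frac{\sqrt{\kappa/\chi}}L\Big).\tag{19}$$

*The upper bound holds for every $f$ of the form (2) when $\varepsilon\le\kappa^{-3}$.*

**Proof.** *Upper bound.* By Theorem 2, it suffices to bound $\Phi_f(\varepsilon)$ and then replace $\varepsilon$ by $\varepsilon/2$. If $\sqrt K\le L$, Lemma 5(a) with $\tau=0$ gives $\Phi_f(\varepsilon)\lesssim\sqrt\kappa L$, which has the order in (19).

Otherwise, set $1+\tau=K/L^2$. By Lemma 5(a), $f_{(\tau,\infty]}$ requires degree $\mathcal O(\sqrt\chi L^2)$. Divide $[0,\tau]$ into $\lceil\log_2(1+\tau)\rceil$ intervals, on each of which $1+t$ lies in some range $[y,2y]$. On such an interval, the Taylor polynomial in $t$ of degree $2q-1$, centered at $1+t=3y/2$, approximates $1/(x+t)$ within $9^{-q}/y$ for every $x\ge1$.

Apply the $q$-point Gauss rule for $(1+t)\,d\nu$ on each interval, keeping the measure itself if its support has at most $q$ points. The total error in $f_{[0,\tau]}$ is at most $4\kappa9^{-q}$, so $q=\mathcal O(L)$ suffices. The weights sum to at most $1+\tau$, and the residues are bounded as in Lemma 5(b). This uses $\mathcal O(L\log(1+\sqrt K/L))$ poles and proves the upper bound.

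*Lower bound.* Put $\eta=\varepsilon^{1/C_0}$ and $a=40/\log(1/\eta)$. For $C_p$ large, $\eta\le\kappa^{-3}$ and $a\le1$. Set

$$u=a\sqrt K,\qquad r=\Big\lfloor\frac{\log(1+u)}{4a}\Big\rfloor,\qquad\tau=e^{ar}.$$

If $r=0$, the right side of (19) is $\mathcal O(\sqrt\chi L)$. For $C_p$ large we have $\nu([0,1])\ge\eta$, so Lemma 4(b) on $[0,1]$ gives the result.

Let $r\ge1$. The inequality $\log(1+u)\le u/\sqrt{1+u}$ shows that

$$4r^2(1+\tau)\le8r^2e^{ar}\le K.$$

For $1\le i\le r$, put $d_i=e^{a(i-1)}$, $\xi_i=1/d_i$ and $I_i=[d_i,d_ie^{a/2}]\subset[1,\tau]$. If $t_i\in I_i$ for each $i$, then (5) gives

$$D(\mathbf t,\boldsymbol\xi)=\prod_i\frac{d_i}{d_i+t_i}\prod_{i<j}\frac{(t_j-t_i)(d_j-d_i)}{(t_j+d_i)(d_j+t_i)}\ge3^{-r}\prod_{i<j}\tanh^2\frac{a(j-i)}4\ge3^{-r}e^{-\pi^2r/a}.$$

The last step uses $\int_0^\infty\log\coth y\,dy=\pi^2/8$.

By (3), $\nu(I_i)\ge c_pa\kappa^{-3}$ for some $c_p>0$. Restricting (6) to the $r!$ permutations of $I_1\times\dots\times I_r$ yields

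$$\Gamma_r(\tau)\ge\big(c_pa\kappa^{-3}\eta^{1/2}/9\big)^r\ge\eta^r$$

when $C_p$ is large enough. Lemma 4(a) now gives $N_{f_p}^{\rm bil}(\varepsilon)\gtrsim r\sqrt\chi L$. Since $a\asymp1/L$, we have $r\asymp L\log(1+\sqrt K/L)$, which proves (19). $\square$

**Remark 1.** In [1], the bound for $\beta^T\log(A)\beta$ decays slightly faster than the bound for $\beta^TA^{-1}\beta$. With a preconditioner, the latter costs $\mathcal O(\sqrt\chi L)$ products. In the range of Theorem 3, the former costs as much as a constant times $L\log(1+\sqrt K/L)$ such solves.

**Remark 2.** If also $L\ge\sqrt{\kappa/\chi}$, then (19) has order $\sqrt\kappa L$. At this accuracy, the unpreconditioned Lanczos method is optimal up to a constant factor, even if $A$ is known in advance within a factor of two in the Löwner order.

## 4. Examples

The following examples are evaluations of Theorem 1 and involve no numerical experiments.

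**Example 1.** Let $\kappa=10^{10}$ and $\chi=4$, and take any ten distinct shifts in $[0,99]$. Then $\sum_is_i\le2\times10^{-3}$, so the product in (16) exceeds $0.998$. As $\varepsilon\to0$, every algorithm needs in the worst case the products of at least $9.98$ preconditioned solves. Solving the ten systems independently is therefore within about $0.2\%$ of optimal.

**Example 2.** Let $t_i=i^2-1$ for $1\le i\le m$, where $m\ge K^{1/4}$. By (1), the $j$th term defining $H$ is at least a constant times $j\sqrt\chi+\sqrt\kappa/(j+1)$ for $j<m$, and at least a constant times $m\sqrt\chi$ for $j=m$. Taking $j=\lfloor K^{1/4}\rfloor$ for the upper bound gives $H\asymp(\kappa\chi)^{1/4}$. Here neither basic method is optimal by itself once $K$ and $m/K^{1/4}$ are large, whereas their combination is optimal up to a constant.

## 5. Concluding Remarks

For nonnegative shifts and operator monotone functions, we have shown that one unpreconditioned Krylov computation together with separate preconditioned solves is optimal at high accuracy, in the senses stated in Theorems 1–3. The lower bounds allow arbitrary computations with $P$, so they also hold when only solves with $P$ or its shifts are available. The upper bounds need at most one shifted solve with $P$ per product with $A$.

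The results concern exact arithmetic and worst-case pairs $(A,P)$ of large dimension. They leave room for faster methods on structured problems. We have not optimized the power of $\varepsilon$ in Theorem 2 or the constants $C_p$. The cost at low accuracy, the exact constant in (15) for finite $\kappa$, and the nonsymmetric case are not settled here.
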